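# Singular Latin hypercube designs in surrogate-based global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Global optimization methods assisted by cubic Radial Basis Functions (RBF), such as FbSA-RBF, often start from a Latin hypercube design with $n_0$ points in $\mathbb R^n$. The first interpolation system is singular exactly when these points lie on a hyperplane. We determine the asymptotic probability of this failure for a uniformly random design with equally spaced levels and $n\ge2$. A symmetric design always fails if $n_0<2n$. If $n_0\ge 2n$, it fails with probability $(1+o(1))\,n(n-1)/(2^m m!)$, where $m=\lfloor n_0/2\rfloor$. An ordinary design with $n_0\ge n+1$ fails with probability $(1+o(1))\,n(n-1)/n_0!$. Both formulas hold as $n_0\to\infty$, uniformly in $n$, with relative error $O(n_0^{-1+\varepsilon})$ for every $\varepsilon>0$. In these ranges, almost every failure comes from two columns that are equal or are reflections of each other. In particular, we obtain the sharp singularity probability of a square matrix whose columns are independent uniform signed permutations of $(1,\dots,n)$.

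**Keywords** Global optimization · Latin hypercube design · Radial basis functions · Singularity of random matrices

## 1 Introduction

The goal of this paper is to find how often a surrogate-based optimization method draws an initial sample that does not determine its first model. Such methods address the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal D_V\subseteq\mathcal D, \tag{1}$$

where $\mathcal D\subset\mathbb R^n$ is a box, $\mathcal D_V$ is the feasible set and $f$ is expensive to evaluate. The RBF methods [2,12,13] evaluate $f$ at distinct points $x^1,\dots,x^{n_0}$ and interpolate the values. For the cubic RBF with a linear tail, the interpolation matrix is

$$\begin{pmatrix}\Phi&M_P\\ M_P^T&0\end{pmatrix},\qquad \Phi_{ij}=\|x^i-x^j\|^3, \tag{2}$$

where the $i$th row of $M_P$ is $[1\ \ (x^i)^T]$. This matrix is invertible if and only if $\operatorname{rank}(M_P)=n+1$ [11]. When the rank is smaller, we call the design *singular*.

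The initial points are often taken from a Latin hypercube design [9]. For example, the FbSA-RBF algorithm of Macêdo, Karas, Costa and Rocha [8] uses the symmetric designs of [18]. It allows any $n_0\ge n+1$ and is tested with $n_0=2(n+1)$. Later iterations only add points, so full rank is preserved once it holds. It need not hold at the start, however, and as far as we know the probability of this event has not been studied.

The question belongs to the theory of discrete random matrices. For an $n\times n$ matrix of independent signs, an exponential bound on the singularity probability is proved in [5], and the rate $(1/2+o(1))^n$ in [16]. In [4], sharp asymptotics are found for independent entries with a fixed non-uniform law of finite support. Recently, Hu, Song and Wu [3] obtained the sharp value $(2+o(1))n^22^{-n}$ for signs.

A Latin hypercube differs from these models in two ways. First, the entries of a column are dependent. For independent zero-one vectors with half of their entries equal to one, an exponential bound is proved in [17] and the rate $(1/2+o(1))^n$ is given in [4]. Second, the number of levels grows with the dimension. For independent entries uniform on $\{-m,\dots,m\}$, the bound $m^{-cn}$ is proved in [6], with an unspecified $c>0$. We know of no result that gives even the asymptotics of the logarithm of the singularity probability for columns that are random permutations.

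In this paper, we determine the probability itself (Theorem 3). For a uniformly random symmetric design with equally spaced levels and the size $n_0=2(n+1)$ used in [8], the result is

$$P(\text{the matrix (2) is singular})=\frac{1+o(1)}{2^{n+1}\,(n-1)!}\qquad(n\to\infty). \tag{3}$$

The proof follows an integer normal vector through its residues modulo $3,9,27,\dots$, and stops when too many possible columns are orthogonal to it. Several ideas come from earlier work. The separate treatment of short dependencies goes back to [5,10], and the averaging over a long dependency to [14]. Counting exceptional normals by choosing them at random, at the scale where they become exceptional, is Tikhomirov's inversion of randomness [16]. Counting modulo a prime is used in [1], and the digits of a null vector modulo prime powers are used in [15] for random regular graphs. Our main step is a truncated moment estimate of order about $m/\log m$ (Lemma 7), which remains effective until only about $m^{1+\varepsilon}$ possible columns are left. Apart from textbook facts, the probabilistic argument uses only an inequality of Kesten [7].

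Section 2 proves a general theorem on random integer vectors under three hypotheses. Section 3 describes the designs and verifies the hypotheses. Section 4 gives numerical values, and Section 5 contains the conclusions.

## 2 General rank theorem for random integer vectors

### 2.1 The model

For each large $m$, let $\mathcal V\subset\mathbb Z^m$ be a finite set with $Q$ elements, and let $X,X_1,X_2,\dots$ be independent and uniform on $\mathcal V$. All statements in this section are for $m$ sufficiently large, once the constants named in them have been fixed. Norms are Euclidean, spans are real, and $\chi(z)=\exp(2\pi\mathrm i z)$.

An integer vector $v$ is called *primitive* if some coordinate is not divisible by 3. Define

$$S_j(v)=\{x\in\mathcal V:\ 3^j\text{ divides }\langle v,x\rangle\},\qquad R_j(v)=3^j\,|S_j(v)|/Q .$$

Both depend only on $v$ modulo $3^j$. We work under the following hypotheses.

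**H1** *There is a set $\Lambda=-\Lambda$ of at most $2m$ integers, all of absolute value less than $2m$, with $\mathcal V\subseteq\Lambda^m$. For $0\le d<m$ there is a number $\nu_d\ge\max\{m+1-d,\ |\Lambda|-2d\}$ such that, given any $d$ coordinates of $X$, each other coordinate is uniform on a set of $\nu_d$ values.*

**H2** *We have $\mathcal V=-\mathcal V$ and $0\notin\mathcal V$. Two points $x,y\in\mathcal V$ are parallel only if $x=\pm y$, and they always satisfy $\big|\|x\|^2-\|y\|^2\big|\le m^2$.*

**H3** *For each fixed integer $k\ge2$, let $j$ be given by $2km<3^j\le6km$. The probability that some primitive $v$ orthogonal to $X_1,\dots,X_m$ has $R_j(v)>9$ is at most $e^{-m/2}/Q$.*

Hypothesis H1 describes sampling without replacement. It gives

$$(m/e)^m\le Q=\nu_0\nu_1\cdots\nu_{m-1}\le(2m)^m. \tag{4}$$

The first lemma collects three counting facts. Item (i) is Odlyzko's observation [10].

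**Lemma 1** *The following statements hold:*

*(i) A subspace of dimension $d$ contains at most $(2m)^d$ points of $\mathcal V$.*

*(ii) If $L\le m$, a residue class of $\mathbb Z^m$ modulo $L$ contains at most $(14/L)^mQ$ points of $\mathcal V$.*

*(iii) If $x_1,\dots,x_k\in\mathcal V$ have rank $k-r$, then $\sum t_ix_i\equiv0\pmod q$ has at most $m^{2k}q^r$ solutions $t$ modulo $q$. If $r=0$, a uniform residue $u$ modulo $q$ satisfies $\langle u,x_i\rangle\equiv0$ for all $i$ with probability at most $m^{2k}q^{-k}$.*

*Proof* (i) The projection onto some $d$ coordinates is injective on the subspace.

(ii) Each coordinate has at most $5m/L$ possible values. Now use (4).

(iii) By the Smith normal form, a square integer system with determinant $\Delta\ne0$ has at most $|\Delta|$ solutions modulo $q$. By Hadamard's inequality, a minor of order $d$ of $[x_1\cdots x_k]$ is at most $(2m\sqrt m)^d\le m^{2d}$ in absolute value. For either claim, choose a nonzero minor of maximal order and fix the unknowns outside it. □

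We use the following special case of Kesten's inequality [7]. There is an absolute constant $C_0$ such that, if $\xi_1,\dots,\xi_s$ are independent and each is uniform on some set of $\nu\ge2$ real numbers, then

$$\sup_z P(\xi_1+\dots+\xi_s=z)\le \frac{C_0}{\nu\sqrt s}. \tag{5}$$

**Lemma 2** *The following statements hold:*

*(i) Condition on the values of $X_1,\dots,X_s$ in $d$ fixed coordinates, and let $a_1,\dots,a_s$ be nonzero numbers determined by these values. Then $\sum a_iX_i=0$ has conditional probability at most $(2m)^d(C_0/\sqrt s)^{m-d}/Q$.*

*(ii) If $k$ is even, $q>2km$, and $t_1,\dots,t_k$ are coprime to $q$, then $\sum t_iX_i\equiv0\pmod q$ has probability at most $(C_0/\sqrt k)^m/Q$.*

*Proof* (i) Reveal the remaining coordinates one at a time, in all $s$ vectors together. By H1 and (5), the probability is at most $\prod_{h=d}^{m-1}C_0/(\nu_h\sqrt s)$. Now use (4) and $\nu_h\le2m$.

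(ii) For $y$ modulo $q$, the number $\phi(y)=\mathbb E\,\chi(\langle y,X\rangle/q)$ is real by H2. By Fourier inversion and Hölder's inequality, the probability is

$$q^{-m}\sum_y\prod_{i=1}^k\phi(t_iy)\le q^{-m}\sum_y\phi(y)^k=P\Big(\sum_{i=1}^k X_i\equiv0 \bmod q\Big).$$

Since $q>2km$, the last congruence forces $\sum X_i=0$. Apply (i) with $d=0$. □

### 2.2 Dependencies among few vectors

Let $W_i$ be the span of $X_1,\dots,X_i$, with $W_0=\{0\}$. The index $i$ is called *productive* if $W_i\setminus W_{i-1}$ contains a point of $\mathcal V$ other than $\pm X_i$. The next lemma shows that such indices are rare.

**Lemma 3** *Fix $d\ge1$ and $\delta\in(0,1)$. Let $\mathcal E_\delta$ be the event that $W_d$ contains a nonzero integer vector of norm at most $\delta m^{3/2}$. Then:*

*(i) $P(\mathcal E_\delta)\le(20\delta)^m$.*

*(ii) There is $c_\delta>0$, independent of $d$, such that for each $g\ge1$ the probability that $\mathcal E_\delta$ fails and at least $g$ indices $i\le d$ are productive is at most $e^{-c_\delta gm}$.*

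*Proof* (i) The unit cubes centred at these integer vectors lie in a ball of radius $1.5\,\delta m^{3/2}$. A ball of radius $\rho$ has volume at most $(2\pi e/m)^{m/2}\rho^m$, so there are at most $(7\delta m)^m$ such vectors. If one of them, $z$, lies in $W_i\setminus W_{i-1}$, then $X_i\in\operatorname{span}(W_{i-1},z)$. By Lemma 1(i) and (4),

$$P(\mathcal E_\delta)\le d(2m)^d(7e\delta)^m\le(20\delta)^m.$$

(ii) We first show that for each $\tau\in(0,1)$ there is $c(\tau)>0$ such that every unit vector $z$ satisfies

$$P(\langle z,X\rangle\ge\tau m^{3/2})\le e^{-c(\tau)m}. \tag{6}$$

Split the coordinates into $B=\lceil32/\tau\rceil$ blocks of size at most $\lceil m/B\rceil$. Treat each block separately and reveal its coordinates in turn. At every step, at most $2m/B$ values of $\Lambda$ are excluded and at least $m/2$ remain. Since $\Lambda=-\Lambda$, the conditional mean is at most $8m/B\le\tau m/4$ in absolute value.

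Over all blocks, these means contribute at most $\tau m^{3/2}/4$ to $\langle z,X\rangle$. The remainder is a sum of $B$ martingales with increments bounded by $4m|z_i|$. On the event in (6), one of them exceeds $\tau m^{3/2}/(2B)$. By Azuma's inequality this has probability at most $B\exp(-\tau^2m/(128B^2))$, which proves (6).

Now suppose that $\mathcal E_\delta$ fails and that $i$ is productive, with $y\in\mathcal V\cap(W_i\setminus W_{i-1})$ and $y\ne\pm X_i$. By H2, $X_i$ and $y$ span a plane. This plane meets $W_{i-1}$ in a line, with unit direction $z$.

The vectors $X_i+y$ and $X_i-y$ have norms greater than $\delta m^{3/2}$, and their inner product is at most $m^2$ in absolute value. Hence their angle lies in $[\pi/3,2\pi/3]$, and one of them has a component of length at least $\delta m^{3/2}/2$ along $z$. It follows that $X_i$ or $y$ belongs to

$$Z_i=\{x\in\mathcal V:\text{ the projection of $x$ on $W_{i-1}$ has norm at least }\delta m^{3/2}/4\}.$$

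In both cases, $X_i\in\operatorname{span}(W_{i-1},x)$ for some $x\in Z_i$. Call this last event $G_i$.

Applying (6) to a $1/2$-net of the unit sphere of $W_{i-1}$ gives $|Z_i|\le5^de^{-c(\delta/8)m}Q$. By Lemma 1(i),

$$P(G_i\mid X_1,\dots,X_{i-1})\le(10m)^de^{-c(\delta/8)m}.$$

Multiply these bounds over $g$ indices and sum over the at most $2^d$ choices of indices. This gives (ii) with $c_\delta=c(\delta/8)/2$. □

A *circuit* is a linearly dependent family whose proper subfamilies are linearly independent. Let $p_s$ be the probability that $X_1,\dots,X_s$ form a circuit.

**Lemma 4** *There are constants $s_0\ge3$ and $c>0$ such that:*

*(i) $m^sQ\,p_s\le s^{-m/4}$ for $s_0\le s\le m/100$.*

*(ii) $\sum_{3\le s\le m/100}m^sp_s\le e^{-cm}/Q$.*

*Proof* (i) Choose $s_0\ge3$ so that $C_0/\sqrt s\le s^{-0.4}$ for $s\ge s_0$. A circuit has rank $s-1$ on some $s-1$ coordinates. These determine its linear relation up to a factor, and all coefficients of the relation are nonzero. Summing over the choice of coordinates, Lemma 2(i) gives

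$$m^sQp_s\le m^s\,m^s(2m)^s\,s^{-0.39m}\le m^{4s}s^{-0.39m}.$$

The function $s/\log s$ is increasing, so $s/\log s\le m/(50\log m)$. Thus $m^{4s}\le s^{0.08m}$, and (i) follows.

(ii) By (i), it suffices to treat each fixed $s$ with $3\le s<s_0$. In a circuit, $X_s\in W_{s-1}\setminus W_{s-2}$ and $X_s\ne\pm X_{s-1}$, so the index $s-1$ is productive. This event depends only on $X_1,\dots,X_{s-1}$, and it has exponentially small probability by Lemma 3 with $\delta=1/40$. Given these vectors, $X_s\in W_{s-1}$ has probability at most $(2m)^s/Q$. □

We can now describe the points of $\mathcal V$ in the span of many random vectors.

**Definition 1** A linearly independent family $(x_i)_{i\in I}$ in $\mathcal V$ is *$D$-regular* if there is $U\subseteq I$, with $|U|\le D$, such that:

(i) the span of $(x_i)_{i\in U}$ contains at most $D$ points of $\mathcal V$;

(ii) every other point of $\mathcal V$ in the span of $(x_i)_{i\in I}$ is one of the vectors $\pm x_i$.

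**Lemma 5** *For every $M>0$ there is $D$ such that, for all $d\le m/200$, the probability that $X_1,\dots,X_d$ are linearly independent but not $D$-regular is at most $e^{-Mm}$.*

*Proof* Choose an integer $\sigma\ge s_0$, then $\delta$, and then an integer $g$, so that $\sigma^{-1/4}$, $20\delta$ and $e^{-c_\delta g}$ are all at most $e^{-M-1}$. For a linearly independent family, call $y\in\mathcal V\cap W_d$ *nontrivial* if it is none of the $\pm X_i$. Its *support* is the set of indices with a nonzero coefficient in its expansion.

A point with support of size $s-1$ forms a circuit with the vectors of its support. By Lemma 4(i), a point with support of size at least $\sigma$ exists with probability at most

$$\sum_{\sigma<s\le d+1}m^{s-1}Qp_s\le m\,\sigma^{-m/4}.$$

Next apply Lemma 3 to each of the $m^{O(1)}$ ordered subfamilies of at most $g\sigma$ vectors. Outside an event of total probability at most $e^{-Mm}$, all supports have size less than $\sigma$, and no such subfamily satisfies $\mathcal E_\delta$ or has $g$ productive indices. Assume that this holds.

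Select nontrivial points $y_1,y_2,\dots$ for as long as possible, each with a support not contained in the union of the earlier supports. List the vectors in the support of $y_1$, then the new vectors in the support of $y_2$, and so on. In this list, the last new vector contributed by each $y_h$ has a productive index. Therefore fewer than $g$ points are selected.

Let $U$ be the union of their supports. Then $|U|\le g\sigma$, and all nontrivial points lie in the span of $(X_i)_{i\in U}$. The points of $\mathcal V$ in that span have norm at most $2m^{3/2}$ and mutual distances greater than $\delta m^{3/2}$. By comparison of volumes there are at most $D=(1+4/\delta)^{g\sigma}$ of them. □

### 2.3 Normal vectors modulo powers of three

Fix $\varepsilon\in(0,1)$ and an even $k_0\ge2$ with $C_0/\sqrt{k_0}\le1/100$. Define $j_0$ and $J$ by

$$2k_0m<3^{j_0}\le6k_0m,\qquad 3^J\le Q/m^{1+\varepsilon}<3^{J+1}.$$

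For $j_0<j\le J$, put $\Delta_j=R_j-R_{j-1}$ and $\eta_j=(J-j+1)^{-2}$. Then $\sum\eta_j<2$, and $\eta_j\ge m^{-3}$ by (4).

Let $\mathcal B_j$ be the set of primitive residues $v$ modulo $3^j$ such that

$$R_i(v)\le11\ \text{ for } j_0\le i<j,\qquad\text{and}\qquad\Delta_j(v)>\eta_j .$$

Let $\beta_j=|\mathcal B_j|/3^{jm}$ be its density. Write $q=3^j$, and let $\mathcal U_q$ be the set of units modulo $q$. For each integer $z$,

$$\sum_{t\in\mathcal U_q}\chi(tz/q)=q\,1_{\{q\mid z\}}-\frac q3\,1_{\{(q/3)\mid z\}}. \tag{7}$$

Consequently,

$$\Delta_j(v)=\frac1Q\sum_{x\in\mathcal V}\ \sum_{t\in\mathcal U_q}\chi\big(t\langle v,x\rangle/q\big). \tag{8}$$

The next two lemmas bound $\beta_j$. When $q$ is much smaller than $Q$, a moment of fixed order is enough.

**Lemma 6** *If $j_0<j\le J$ and $q=3^j\le100^{-m}Q$, then $\beta_j\le90^{-m}q/Q$.*

*Proof* Put $k=k_0$, and let $v$ be uniform modulo $q$. By (8) and orthogonality of characters, $\mathbb E\,\Delta_j(v)^k=\mathbb E\,T$, where $T$ counts the $t\in\mathcal U_q^k$ with $\sum t_iX_i\equiv0\pmod q$.

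If $T>0$, there is also a relation with unit coefficients modulo $3^{j_0}$. Lemma 2(ii) then gives

$$P(T>0)\le(6km)^k\,100^{-m}/Q.$$

Let $k-r$ be the rank of $X_1,\dots,X_k$. By Lemma 1(iii), $T\le m^{2k}q^r$. For the rank to be $k-r$, exactly $r$ vectors must lie in the span of their predecessors. By Lemma 1(i), this has probability at most $2^k((2m)^k/Q)^r$. We use the first probability bound for $r\le1$ and the second for $r\ge2$. Since $k$ is constant,

$$\mathbb E\,T\le m^{O(1)}\Big(100^{-m}\frac qQ+\sum_{r=2}^k\Big(\frac qQ\Big)^r\Big)\le m^{O(1)}\,100^{-m}\frac qQ .$$

As $k$ is even, Markov's inequality gives $\beta_j\le m^{3k}\,\mathbb E\,T$, which proves the claim. □

For larger $q$ we use a moment of growing order. We also restrict it to vectors whose earlier digits behave well, which limits the contribution of spans with many points of $\mathcal V$.

**Lemma 7** *If $j\le J$ and $q=3^j>100^{-m}Q$, then $\beta_j\le10^{-4m}$. In particular, $\beta_j\le90^{-m}q/Q$.*

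*Proof* Put $M=40/\varepsilon$ and choose an even $k$ with

$$Mm/\log m\le k\le2Mm/\log m .$$

Then $C^k=e^{o(m)}$ for every constant $C>0$. Let $D$ be given by Lemma 5 with $11M$ in place of $M$. Fix $L=3^a$ with $14/L\le e^{-11M}$. Put $q'=q/L$ and $\theta=q'/Q$. Then $j-a\ge j_0$ and

$$\theta m\le m^{-\varepsilon}\,3^{-(J-j)}\le1. \tag{9}$$

Write a uniform residue modulo $q$ as $v=u+q'w$, with $u$ and $w$ independent and uniform on $\{0,\dots,q'-1\}^m$ and $\{0,\dots,L-1\}^m$. Let $S=S_{j-a}(u)$, and let $G$ be the event $|S|\le11/\theta$. This event depends only on $u$, and it holds whenever $v\in\mathcal B_j$.

By (7), the points $x\notin S$ contribute nothing to (8). For $x\in S$, the summand depends only on $t$ modulo $L$. Hence

$$\Delta_j(v)=\theta\sum_{x\in S}\ \sum_{t\in\mathcal U_L}\chi\big(t\langle u,x\rangle/q\big)\,\chi\big(t\langle w,x\rangle/L\big).$$

Raise this to the power $k$ and average over $w$. The only terms that remain are those with

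$$t_1x_1+\dots+t_kx_k\equiv0\pmod L, \tag{10}$$

and each has modulus $\theta^k$.

For $t\in\mathcal U_L^k$ and $I\subseteq\{1,\dots,k\}$, let $N_{t,I}$ count the tuples in $S^k$ that satisfy (10) and for which $x_I=(x_i)_{i\in I}$ is a basis of their span. By Markov's inequality,

$$\beta_j\le\eta_j^{-k}\,\mathbb E\big[1_G\,\Delta_j(v)^k\big]\le\eta_j^{-k}\sum_{t,I}\theta^k\,\mathbb E\,[1_GN_{t,I}]. \tag{11}$$

Fix $t$ and $I$, and put $r=k-|I|$. By Lemma 1(iii), each fixed linearly independent family $x_I$ satisfies

$$P(x_i\in S\text{ for all }i\in I)\le m^{2k}(\theta Q)^{-(k-r)}. \tag{12}$$

We split $\theta^k\,\mathbb E[1_GN_{t,I}]$ according to three kinds of tuples.

(a) *The family $x_I$ is not $D$-regular.* By Lemma 5, there are at most $e^{-11Mm}Q^{k-r}$ such families in $\mathcal V$. On $G$, the other vectors can be chosen in at most $(11/\theta)^r$ ways. By (12), the contribution is at most $11^km^{2k}e^{-11Mm}$.

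(b) *The family $x_I$ is $D$-regular and $r\ge k/4$.* On $G$ there are at most $(11/\theta)^{k-r}$ choices of $x_I$. Its span contains at most $2k+D\le m$ points of $\mathcal V$, so there are at most $m^r$ choices of the other vectors. By (9), the contribution is at most $11^k(\theta m)^{k/4}$.

(c) *The family $x_I$ is $D$-regular and $r<k/4$.* Let $U$ be as in Definition 1. Since $|I|>r+D$, there is $i_0\in I\setminus U$ such that $x_i\ne\pm x_{i_0}$ for all $i\notin I$. All the vectors $x_i$ with $i\notin I$ then lie in the span of $x_{I\setminus\{i_0\}}$, which contains at most $m$ points of $\mathcal V$.

To count these tuples in $\mathcal V^k$, choose $i_0$, then $x_{I\setminus\{i_0\}}$, then the vectors outside $I$, and finally $x_{i_0}$. As $t_{i_0}$ is a unit, (10) determines $x_{i_0}$ modulo $L$. By Lemma 1(ii), there are at most $k\,Q^{k-r}m^re^{-11Mm}$ tuples. By (12) and (9), the contribution is at most $k\,m^{2k}e^{-11Mm}$.

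There are at most $(2L)^k=e^{o(m)}$ pairs $(t,I)$. For (a) and (c) we use $\eta_j^{-1}\le m^3$. For (b) we use (9) and the fact that $\eta_j^{-1}3^{-(J-j)/4}$ is bounded by an absolute constant. Thus (11) gives, uniformly in $j$,

$$\beta_j\le e^{o(m)}\big(m^{5k}e^{-11Mm}+m^{-\varepsilon k/4}\big)\le e^{o(m)}\big(e^{-Mm}+e^{-10m}\big)\le10^{-4m}.$$

The last claim follows from $q/Q>100^{-m}$. □

The next theorem shows that a rational hyperplane containing $X_1,\dots,X_m$ is very unlikely to contain more than $33\,m^{1+\varepsilon}$ points of $\mathcal V$.

**Theorem 1** *Assume H1–H3. The probability that some primitive $v$ orthogonal to $X_1,\dots,X_m$ has $R_J(v)>11$ is at most $2e^{-m/2}/Q$.*

*Proof* By H3, it suffices to consider vectors with $R_{j_0}(v)\le9$. If also $R_J(v)>11$, there is a first $j>j_0$ with $\Delta_j(v)>\eta_j$, and $j\le J$. Since $\sum\eta_i<2$, the residue of $v$ modulo $q=3^j$ belongs to $\mathcal B_j$.

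For a fixed $v\in\mathcal B_j$ we have $|S_j(v)|\le|S_{j-1}(v)|\le33Q/q$. So $X_1,\dots,X_m$ all lie in $S_j(v)$ with probability at most $(33/q)^m$.

Multiplication by a unit changes none of the sets $S_i(v)$. As $v$ is primitive, $\mathcal B_j$ splits into classes of $2q/3$ residues that define the same event. By Lemmas 6 and 7, the total probability is at most

$$\sum_{j_0<j\le J}\frac{3\beta_jq^m}{2q}\Big(\frac{33}{q}\Big)^m\le\frac{3J}{2Q}\Big(\frac{33}{90}\Big)^m\le\frac{e^{-m/2}}Q,$$

where $q=3^j$ in each term. □

### 2.4 The probability of dependence

We now combine the estimates for short and long circuits.

**Theorem 2** *Assume H1–H3 and fix $\varepsilon\in(0,1)$. Uniformly for $2\le n\le m$,*

$$P(X_1,\dots,X_n\text{ are linearly dependent})=\frac{n(n-1)}Q\big(1+O(m^{-1+\varepsilon})\big).$$

*Moreover, these vectors contain a circuit of size at least three with probability $O(m^{-1+\varepsilon})\,n(n-1)/Q$.*

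*Proof* By H2 there are no circuits of size one, and those of size two are given by the events $X_i=\pm X_{i'}$. These events have probability $2/Q$ and are pairwise independent. With $\mu=n(n-1)/Q$, their union therefore has probability between $\mu-\mu^2/2$ and $\mu$. By (4), it remains to prove the second statement.

By Lemma 4(ii), a circuit of size between 3 and $m/100$ occurs with probability at most $e^{-cm}/Q$. This completes the proof when $n\le m/100$.

Let $n>m/100$. For each $i\le m$, choose a primitive vector $v^i$ orthogonal to all $X_{i'}$ with $i'\le m$ and $i'\ne i$, as a function of those $m-1$ vectors only. Let $Z$ count the indices $i$ such that

$$R_J(v^i)\le11\quad\text{and}\quad\langle v^i,X_i\rangle=0.$$

Since $X_i$ is independent of $v^i$, we have $\mathbb E Z\le11m\,3^{-J}\le33\,m^{2+\varepsilon}/Q$.

If $X_i$ belongs to a circuit among $X_1,\dots,X_n$, then $v^i$ is orthogonal to all of $X_1,\dots,X_m$. Outside the event of Theorem 1, a circuit of size greater than $m/100$ therefore forces $Z>m/100$. By Markov's inequality, such a circuit exists with probability at most

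$$\big(3300\,m^{1+\varepsilon}+2e^{-m/2}\big)/Q.$$

As $n>m/100$, this is $O(m^{-1+\varepsilon})\mu$. □

## 3 The Latin hypercube designs

In this section, we apply Theorem 2 to the initial points of the optimization method.

### 3.1 Description of the designs

**Definition 2** A *Latin hypercube design* is an $n_0\times n$ array, considered up to the order of its rows, in which each column is a permutation of $1,\dots,n_0$. It is *symmetric* if its set of rows is invariant under the reflection that replaces every entry $a$ by $n_0+1-a$.

The rows give points of $\mathcal D$ through an increasing affine map in each coordinate, so the levels are equally spaced. A *random ordinary design* is uniform among all designs, and a *random symmetric design* is uniform among the symmetric ones.

We centre the levels by subtracting $(n_0+1)/2$, and double them if $n_0$ is even. They then form a symmetric progression of $n_0$ integers with difference $\gamma\in\{1,2\}$. This does not change the rank of $M_P$.

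For symmetric designs, put $m=\lfloor n_0/2\rfloor$, and let $\mathcal V$ consist of all signed permutations of the $m$ positive levels. Then $Q=2^mm!$.

For ordinary designs, put $m=n_0-1$, and let $\mathcal V$ consist of all permutations of the levels with the last entry deleted. Then $Q=n_0!$.

### 3.2 Rank analysis

The first lemma reduces both kinds of design to the model of Section 2.

**Lemma 8** *For both kinds of random design, $\operatorname{rank}(M_P)$ has the same distribution as $1+\operatorname{rank}[X_1\cdots X_n]$, and Hypotheses H1 and H2 hold.*

*Proof* The centred rows of a symmetric design consist of $m$ pairs of opposite vectors, together with a zero row if $n_0$ is odd. Ordering the pairs and choosing one row from each gives an $m\times n$ matrix $A$ with columns in $\mathcal V$. For an ordinary design, order the rows and obtain $A$ by deleting the last one, which is minus the sum of the others.

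In both cases, each matrix with columns in $\mathcal V$ determines a design, and each design comes from exactly $Q$ matrices. Thus independent uniform columns give a uniform design. The centred array has the rank of $A$, and its columns are orthogonal to the vector $\mathbf 1$ of ones. Hence $\operatorname{rank}(M_P)=1+\operatorname{rank}(A)$.

In the symmetric case, H1 holds with $\Lambda$ the set of nonzero levels and $\nu_d=2(m-d)$. In the ordinary case, it holds with $\Lambda$ the set of all levels and $\nu_d=m+1-d$.

Clearly $\mathcal V=-\mathcal V$ and $0\notin\mathcal V$. Complete centred columns all have the same norm and depend linearly on the point of $\mathcal V$, so parallel points are equal or opposite. Finally, $\|x\|^2$ is constant in the symmetric case, and the deleted entry has square at most $m^2$ in the ordinary case. □

It remains to study normal vectors modulo a power of three of order $m$.

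**Lemma 9** *Hypothesis H3 holds for both kinds of design.*

*Proof* Fix $k$, let $2km<3^j\le6km$, and let $v$ be primitive. In the symmetric case, put $Y=X$ and call $v$ its own only *representative*. In the ordinary case, let $Y$ be the complete centred column, and call every vector $(v,0)-b\mathbf 1$ with $b\in\mathbb Z$ a representative. Each representative $w$ is primitive and satisfies $\langle w,Y\rangle=\langle v,X\rangle$.

Let $\ell\in\{0,\dots,j\}$ be the largest exponent for which some representative $w$ has at most $2\ell\sqrt m$ coordinates not divisible by $3^\ell$. Fix this $w$, and let $T$ be the set of those coordinates. Then $|T|\le m^{2/3}$.

If $\ell\ge1$, there is $i\in T$ with $w_i$ not divisible by 3. Given the other coordinates of $Y$ in $T$, the entry $Y_i$ is uniform on at least $|\Lambda|-2m^{2/3}$ levels. The congruence $\langle w,Y\rangle\equiv0\pmod{3^\ell}$ then fixes its residue modulo $3^\ell$.

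*Case 1: $3^\ell\ge4m$.* The levels are distinct modulo $3^\ell$, so the congruence has probability at most $1/(|\Lambda|-2m^{2/3})$. There are $e^{o(m)}$ possible pairs $(\ell,\,w\bmod3^\ell)$. By Stirling's formula, $Q=(|\Lambda|/e)^me^{o(m)}$ for both kinds of design. Hence the probability that some $v$ in this case is orthogonal to $X_1,\dots,X_m$ is at most

$$e^{o(m)}|\Lambda|^{-m}=e^{-m+o(m)}/Q\le e^{-m/2}/Q.$$

*Case 2: $3^\ell<4m$.* We show that $R_j(v)\le9$, which will complete the proof. A residue class modulo $3^\ell$ contains at most $8m/3^\ell$ levels. Therefore

$$P\big(\langle w,Y\rangle\equiv0\bmod3^\ell\big)\le(8+o(1))\,3^{-\ell}, \tag{13}$$

and this is trivially true for $\ell=0$ as well. The event in (13) depends only on the coordinates in $T$, and from now on we condition on them.

Note that $\ell<j$. Put $p=3^{j-\ell}$ and $u_i=w_i/3^\ell$ for $i\notin T$. We claim that there is $c>0$, depending only on $k$, such that

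$$\Big|\mathbb E\,\chi\Big(\frac tp\sum_{i\notin T}u_iY_i\Big)\Big|\le e^{-c\sqrt m}\qquad\text{for all }t\not\equiv0\pmod p. \tag{14}$$

Let $h=\lfloor\sqrt m\rfloor$. In the symmetric case, the maximality of $\ell$ gives more than $2\sqrt m$ indices $i\notin T$ with $u_i\not\equiv0\pmod3$. Choose $h$ of them and average over the signs of these entries. This bounds the left side of (14) by

$$\mathbb E\prod_i|\cos(2\pi tu_iY_i/p)|.$$

In the ordinary case, apply maximality to the representatives $w-3^\ell b\mathbf 1$. For every $b$, more than $2\sqrt m$ indices $i\notin T$ have $u_i\not\equiv b\pmod3$. A maximal collection of disjoint pairs $\{i,i'\}$ outside $T$ with $u_i\not\equiv u_{i'}\pmod3$ leaves only congruent coordinates unpaired, so it has at least $h$ pairs. Averaging over the exchanges within $h$ such pairs gives the bound

$$\mathbb E\prod_{\{i,i'\}}\big|\cos\big(\pi t(u_i-u_{i'})(Y_i-Y_{i'})/p\big)\big|.$$

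In either product, reveal the entries in turn, with $Y_{i'}$ just before $Y_i$. Each factor has the form $|\cos(\pi(t'Y_i+b)/p)|$, where $b$ is already known and $t'\not\equiv0\pmod p$. Only $o(m)$ entries are revealed. So the conditional law of $Y_i$ is within $o(1)$, in total variation, of the uniform law on the progression of $n_0$ levels. With $\omega=\gamma t'/p$, the conditional mean of the square of the factor is therefore at most

$$\frac12+\frac12\left|\frac{\sin(\pi n_0\omega)}{n_0\sin(\pi\omega)}\right|+o(1).$$

As $p$ is odd, the distance from $\omega$ to $\mathbb Z$ is at least $1/p\ge1/(6kn_0)$. The absolute value above decreases as this distance grows from 0 to $1/n_0$, and is at most $1/2$ afterwards. Thus it is bounded away from 1 in terms of $k$ alone. Multiplying the $h$ conditional bounds proves (14).

By Fourier inversion, $\sum_{i\notin T}u_iY_i$ takes each value modulo $p$ with conditional probability at most $1/p+e^{-c\sqrt m}=(1+o(1))/p$. Together with (13), this gives $R_j(v)\le8+o(1)$, uniformly over the vectors of Case 2. □

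We can now state the main result.

**Theorem 3** *Let $n\ge2$ and $\varepsilon\in(0,1)$, and consider the random designs of Section 3.1. The following statements hold, with implied constants that depend only on $\varepsilon$:*

*(i) Every symmetric design with $n_0<2n$ is singular. If $n_0\ge2n$ and $m=\lfloor n_0/2\rfloor$, a random symmetric design is singular with probability*

$$\frac{n(n-1)}{2^m\,m!}\big(1+O(n_0^{-1+\varepsilon})\big).$$

*(ii) If $n_0\ge n+1$, a random ordinary design is singular with probability*

$$\frac{n(n-1)}{n_0!}\big(1+O(n_0^{-1+\varepsilon})\big).$$

*(iii) In the range of either formula, conditionally on being singular, the design has two columns that are equal or are reflections of each other with probability $1-O(n_0^{-1+\varepsilon})$.*

*Proof* If a symmetric design has $n_0<2n$, then $\operatorname{rank}(M_P)\le1+m\le n$ by Lemma 8. In the ranges of the two formulas we have $n\le m$, and Lemmas 8 and 9 allow us to apply Theorem 2. Circuits of size two correspond to equal or reflected columns, which gives (iii). The finitely many pairs $(n,n_0)$ with $m$ small are absorbed in the constants. □

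Taking $n_0=2(n+1)$ in (i) gives (3). Taking $n_0=2n+1$ shows that an $n\times n$ matrix whose columns are independent uniform signed permutations of $(1,\dots,n)$ is singular with probability $(1+o(1))/(2^n(n-2)!)$.

## 4 Numerical values

Table 1 lists the leading term $n(n-1)/Q$ for dimensions in the range tested in [8]. For $n=2$ this term is the exact probability, since every dependency is then a circuit of size two. For larger $n$ it is only the asymptotic approximation. We have not made the constants in Theorem 3 explicit, so the theorem does not certify the accuracy of those entries.

**Table 1** Leading term of the probability that the design is singular

| $n$ | Symmetric, $n_0=2(n+1)$ | Ordinary, $n_0=2(n+1)$ | Ordinary, $n_0=n+1$ |
|---|---|---|---|
| 2 | 4.17e-02 | 2.78e-03 | 3.33e-01 |
| 3 | 1.56e-02 | 1.49e-04 | 2.50e-01 |
| 5 | 4.34e-04 | 4.18e-08 | 2.78e-02 |
| 10 | 1.10e-09 | 8.01e-20 | 2.25e-06 |
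| 20 | 3.55e-24 | 2.70e-49 | 7.44e-18 |

With two variables and six points, a random symmetric design is singular with probability exactly $1/24$. Among 30 independent draws, the number of runs used in [8], at least one is singular with probability $1-(23/24)^{30}\approx0.72$. An implementation that draws its designs uniformly should therefore test the rank and draw again when the test fails.

## 5 Conclusions

We have found the asymptotic probability that a uniformly random Latin hypercube design with equally spaced levels makes the cubic RBF system singular. A symmetric design needs $2n$ points, so the condition $n_0\ge n+1$ in [8] should be strengthened, while an ordinary design needs only $n+1$. From these smallest sizes onwards, the failure probability is asymptotic to the probability that one column repeats or reflects another.

The results concern exact singularity. They do not bound the condition number of (2), and they do not cover designs that are perturbed within their cells or selected by an optimality criterion.

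## References

1. A. Ferber, V. Jain, K. Luh, and W. Samotij. On the counting problem in inverse Littlewood–Offord theory. *J. Lond. Math. Soc.*, 103:1333–1362, 2021.
2. H.-M. Gutmann. A radial basis function method for global optimization. *J. Global Optim.*, 19:201–227, 2001.
3. X. Hu, Z. Song, and X. Wu. Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463, 2026.
4. V. Jain, A. Sah, and M. Sawhney. Singularity of discrete random matrices. *Geom. Funct. Anal.*, 31:1160–1218, 2021.
5. J. Kahn, J. Komlós, and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.*, 8:223–240, 1995.
6. S. R. Karingula and S. Lovett. Singularity of random integer matrices with large entries. arXiv:2010.12081, 2021.
7. H. Kesten. A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. *Math. Scand.*, 25:133–144, 1969.
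8. M. J. F. G. Macêdo, E. W. Karas, M. F. P. Costa, and A. M. A. C. Rocha. Filter-based stochastic algorithm for global optimization. *J. Global Optim.*, 77:777–805, 2020.
9. M. D. McKay, R. J. Beckman, and W. J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21:239–245, 1979.
10. A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 47:124–133, 1988.
11. M. J. D. Powell. The theory of radial basis function approximation in 1990. In W. Light, editor, *Advances in Numerical Analysis, Vol. 2*, pages 105–210. Oxford University Press, 1992.
12. R. G. Regis and C. A. Shoemaker. A stochastic radial basis function method for the global optimization of expensive functions. *INFORMS J. Comput.*, 19:497–509, 2007.
13. R. G. Regis and C. A. Shoemaker. Combining radial basis function surrogates and dynamic coordinate search in high-dimensional expensive black-box optimization. *Eng. Optimiz.*, 45:529–555, 2013.
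14. M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218:600–633, 2008.
15. Singularity of random regular graphs. Preprint, arXiv:2612.20674, 2026.
16. K. Tikhomirov. Singularity of random Bernoulli matrices. *Ann. of Math.*, 191:593–634, 2020.
17. T. Tran. The smallest singular value of random combinatorial matrices. arXiv:2007.06318, 2020.
18. K. Q. Ye, W. Li, and A. Sudjianto. Algorithmic construction of optimal symmetric Latin hypercube designs. *J. Stat. Plan. Infer.*, 90:145–159, 2000.
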